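\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ts}{\theta_\star}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Line}{\mathsf{Line}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Stochastic Proximal Points from Noisy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Robbins--Monro method of Toulis, Horel and Airoldi rests on an idealized recursion, in which the proximal point of an unknown objective is observed with a martingale error. The recursion is stable for every learning rate, but it has been regarded as something that can only be approximated. We show that it can be run exactly, using noisy gradients alone. Our procedure keeps the iterates unobserved and computes their conditional law, which is Gaussian. At any stopping time it returns an exact draw of the current iterate. It works for every finite convex objective under bounded noise variance, and uses no Lipschitz, growth or strong convexity constant. For smooth objectives and learning rate $\gamma_1/n$, a variant performs $n$ exact steps with $n+O_P(\log^3 n)$ queries. For nonsmooth objectives in $\R^p$ whose stochastic gradients have bounded fourth moments, $O(\log^2(2p))$ expected queries per step suffice. We also prove three limits. At finite expected cost, one cannot return two consecutive iterates, extend the result to all monotone maps, or prescribe the law of the errors.
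\end{abstract}

\section{Introduction}

\citet{rm} showed how to find a zero $\ts$ of a function $h$ that can only be evaluated with noise. A \emph{query} at $\theta\in\R^p$ returns $H(\theta,\xi)$, where $\xi$ is a fresh random variable and $\E H(\theta,\xi)=h(\theta)$. Their iteration is
\begin{equation}\label{eq:rm}
\theta_n=\theta_{n-1}-\gamma_nH(\theta_{n-1},\xi_n).
\end{equation}
Its weakness is the learning rate $\gamma_n$. When $h$ is the $L$-Lipschitz gradient of a convex function $F$, the error bounds for \eqref{eq:rm} contain a factor exponential in $\gamma_1^2L^2$ \citep{mb}. When $h$ grows faster than linearly, the iterates may diverge.

\citet{tha} proposed to start instead from the proximal point algorithm of \citet{rock}. Let
\[
P_n(y)=\arg\min_x\big\{\gamma_nF(x)+\tfrac12\|x-y\|^2\big\}.
\]
Their \emph{stochastic proximal point algorithm} is the recursion
\begin{equation}\label{eq:spp}
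\theta_n=P_n(\theta_{n-1})-\gamma_n\varepsilon_n,\qquad \E(\varepsilon_n\mid\cF_{n-1})=0,
\end{equation}
where the errors have bounded conditional variance and are otherwise arbitrary. Their main convergence and stability theorems concern this recursion, which retains the rates of \eqref{eq:rm} and never amplifies the initial error.

The map $P_n$ depends on the unknown $F$. For this reason they treat \eqref{eq:spp} as an idealization, and study approximations to it. The hardest case is a sequential experiment, in which $\xi$ is not observed and cannot be reused at a second point. There they analyze nested procedures that require strong convexity and are tuned with the Lipschitz and strong convexity constants.

This paper shows that no approximation is needed, even in that case. From a Gaussian starting point, the output of \eqref{eq:spp} can be generated exactly, for every convex $F$.

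\section{The exact procedure: An overview}\label{sec:overview}

The direct way to run \eqref{eq:spp} is to store $\theta_{n-1}$ and estimate $P_n(\theta_{n-1})$ without bias. Theorem~\ref{thm:limits} shows that this cannot be done with finite variance and finite expected cost. We therefore never store the iterate. We store a center $m_n$, and arrange that, given everything observed so far,
\[
\theta_n\sim N(m_n,s_n^2I),
\]
where the widths $s_0\ge s_1\ge\dots>0$ are fixed in advance. Two facts make this possible.

First, the proximal map becomes estimable after Gaussian averaging. Write $Z$ for a standard Gaussian vector, and define
\[
\bar P_n(x)=\E P_n(x+s_{n-1}Z).
\]
Let $\Gamma_y(a)$ be the amount by which the point $a$ is suboptimal in the problem that defines $P_n(y)$. Then $\nabla_y\Gamma_y(a)=P_n(y)-a$, and Gaussian integration by parts gives, for every $a$,
\begin{equation}\label{eq:stein}
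\bar P_n(x)=a+\frac1{s_{n-1}}\E\big[Z\,\Gamma_{x+s_{n-1}Z}(a)\big].
\end{equation}
This trades a minimizer for a minimum value. With $T$ queries a minimizer can be located to accuracy $T^{-1/2}$, but a suboptimality gap of order $T^{-1}$ can be measured to accuracy $T^{-1}$. The second rate is fast enough for all bias to be removed at finite cost.

Second, the mean is the only thing that has to be estimated. Since $P_n$ is a contraction, the vector $P_n(x+s_{n-1}Z)$ is less dispersed than $N(\bar P_n(x),s_{n-1}^2I)$. Precisely, adding a conditionally centered error turns the former into the latter. Recursion \eqref{eq:spp} allows such an error, and we never need to compute it.

The resulting procedure is short. At step $n$, use fresh queries to construct $Y_n$ with conditional mean $\bar P_n(m_{n-1})$, draw a fresh standard Gaussian $U_n$, and set
\begin{equation}\label{eq:proc}
m_n=Y_n+\sqrt{s_{n-1}^2-s_n^2}\;U_n.
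\end{equation}
To stop at time $N$, return $m_N+s_NZ$ with a fresh $Z$.

Section~\ref{sec:theory} shows that \eqref{eq:proc} is exact and states the main theorem. Section~\ref{sec:impl} constructs $Y_n$ and gives two faster variants. Section~\ref{sec:limits} gives the impossibility results, and Section~\ref{sec:quantile} treats quantile estimation. The proofs are in the appendices.

\subsection{Related work and contributions}

Three lines of work are closest to ours; see Table~\ref{tab}. Implicit stochastic gradient methods apply the proximal map of a single sampled loss \citep{bertsekas,ta,ad}. They need access to that loss, and their step is in general biased for $P_n$.

\citet{bgp} construct unbiased estimators of minimizers and optimal values by randomized telescoping \citep{mcleish,rg}. They solve sample average problems, so they too must observe $\xi$. They also assume twice differentiable losses and light tails.

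In our query model, \citet{asi} estimate proximal points of Lipschitz convex functions. In normalized units they obtain bias $\delta$ with variance and expected cost both $O(\log(1/\delta))$. These bounds diverge as $\delta\to0$.

\begin{table}[t]
\centering\small
\caption{Ways of carrying out a proximal step with noisy information.}\label{tab}
\begin{tabular}{lccl}
\hline
 & Observes $\xi$ & Exact & Objective\\
\hline
Implicit stochastic gradients & yes & no & convex losses\\
\citet{bgp} & yes & yes & $C^2$ convex losses\\
Nested procedures, \citet{tha} & no & no & smooth, strongly convex\\
\citet{asi} & no & no & Lipschitz, convex\\
This paper (iterates unobserved until stopping) & no & yes & convex\\
\hline
\end{tabular}
\end{table}

To our knowledge, this paper gives the first exact implementation of \eqref{eq:spp} from noisy gradients alone. Several of its ingredients are known. Identity \eqref{eq:stein} is of the kind used for perturbed optimizers \citep{berthet}. The comparison of a Gaussian with its image under a contraction underlies the inequality of \citet{harge}. Tracking one process through its conditional law given another is an intertwining \citep{rp,df}. Our inner solver combines scaling by independent samples \citep{andradottir}, inverse squared gradient weights \citep{levy} and weighted averaging \citep{lsb}. Theorem~\ref{thm:dim} uses randomized smoothing \citep{dbw}, the antithetic differences of \citet{bgp}, and the fact that nearby points can share queries to a Gaussian convolution \citep{resque}. The impossibility proofs use the sequential score identity of \citet{wolfowitz} and a rare outlier argument; \citet{ccdr} prove a related lower bound for sampling.

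\section{Theory of the exact procedure}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_q=(\E\|X\|^q)^{1/q}$. The variance of a vector is the trace of its covariance. The letter $C$ denotes an absolute constant unless stated otherwise. The $\sigma$-field $\cG_n$ contains all responses and all random choices of the procedure in its first $n$ steps. The starting center $m_0$ is arbitrary and deterministic. The first two assumptions are in force throughout Sections~\ref{sec:theory} and~\ref{sec:impl}.

\begin{assumption}\label{a:convex}
The function $F:\R^p\to\R$ is convex, $h$ is a measurable selection of $\partial F$, and $\gamma_1\ge\gamma_2\ge\dots>0$.
\end{assumption}

\begin{assumption}\label{a:noise}
For a known $\sigma>0$ and all $\theta$, we have $\E H(\theta,\xi)=h(\theta)$ and $\E\|H(\theta,\xi)-h(\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:growth}
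There are $M,L\ge0$ such that $\|v-v'\|\le M+L\|x-x'\|$ whenever $v\in\partial F(x)$ and $v'\in\partial F(x')$.
\end{assumption}

Assumption~\ref{a:growth} covers smooth objectives ($M=0$), Lipschitz objectives ($L=0$) and their sums. It is used only where stated, and $M$ and $L$ are never inputs to a procedure.

\begin{definition}\label{def:exact}
Procedure \eqref{eq:proc} is \emph{exact} if it can be realized on a probability space carrying a filtration $\cF_n\supseteq\cG_n$ and an adapted process $(\theta_n)_{n\ge0}$, such that $(\theta_n)$ satisfies \eqref{eq:spp} and, for every $n\ge0$, the law of $\theta_n$ given $\cG_n$ is $N(m_n,s_n^2I)$.
\end{definition}

One trajectory serves all horizons. If $N$ is a finite $(\cG_n)$-stopping time, then the output $m_N+s_NZ$ has the law of $\theta_N$, jointly with the data. The requirement is restrictive. For example, if $h(\theta)=J\theta$, it forces $\E m_n=\prod_{i\le n}(I+\gamma_iJ)^{-1}m_0$. For \eqref{eq:rm}, and for nested procedures with a fixed number of inner steps, the mean is instead a polynomial in $J$.

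\subsection{From unbiased means to exact trajectories}

Put $\beta_n=\min\{1,2\gamma_nL\}$ if $h$ is $L$-Lipschitz, and $\beta_n=1$ otherwise.

\begin{proposition}\label{prop:lift}
Suppose that $Y_n$ is computed from $m_{n-1}$ with fresh queries and fresh randomness, and has conditional mean $\bar P_n(m_{n-1})$. Then procedure \eqref{eq:proc} is exact, and its errors satisfy
\[
-\gamma_n\varepsilon_n=\{Y_n-\bar P_n(m_{n-1})\}+R_n.
\]
Given $\cF_{n-1}$, the two terms are independent and centered, the law of the computation of $Y_n$ depends only on $m_{n-1}$, and $\E(\|R_n\|^2\mid\cF_{n-1})\le\beta_nps_{n-1}^2$.
\end{proposition}

\subsection{Exactness and stability for every convex objective}

\begin{theorem}\label{thm:main}
Let $s_{n-1}=\gamma_n\sigma/\sqrt{2p}$. There is a construction of $Y_n$, with inputs $m_{n-1}$, $\gamma_n$ and $\sigma$ only, that has the following properties.
\begin{enumerate}
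\item[(a)] Every step terminates almost surely, procedure \eqref{eq:proc} is exact, and
\[
\E(\|\varepsilon_n\|^2\mid\cF_{n-1})\le\sigma^2\quad\text{for all }n.
\]
\item[(b)] If Assumption~\ref{a:growth} also holds, the conditional expected number of queries in step $n$ is at most
\[
Cp^2\Big\{\frac{M^2}{\sigma^2}+(1+\gamma_nL)^2\log\Big(e+\gamma_nL+\frac{M+\|h(m_{n-1})\|}{\sigma}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) is precisely the error condition of \citet[Assumption~4]{tha}, with the same $\sigma$ as the queries. Any result proved for \eqref{eq:spp} under that condition therefore describes the output of an actual procedure. This includes their analysis without strong convexity, a case that they left open for their nested implementation.

For instance, let $F$ be $\mu$-strongly convex, with $\mu\ge0$, and have a minimizer $\ts$. Since $P_n$ fixes $\ts$ and is $(1+\gamma_n\mu)^{-1}$-Lipschitz, the mean squared error $\zeta_n=\E\|\theta_n-\ts\|^2$ obeys
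\begin{equation}\label{eq:mse}
\zeta_n\le\frac{\zeta_{n-1}}{(1+\gamma_n\mu)^2}+\gamma_n^2\sigma^2,\qquad
\zeta_0=\|m_0-\ts\|^2+\tfrac12\gamma_1^2\sigma^2.
\end{equation}
The centers satisfy $\E\|m_n-\ts\|^2=\zeta_n-ps_n^2$. These statements hold however fast $h$ grows and however large $\gamma_1$ is. A steep objective can lengthen the computation, but it cannot affect \eqref{eq:mse}.

If Assumption~\ref{a:growth} holds and $\sum\gamma_n^2<\infty$, then \eqref{eq:mse} bounds $\E\|h(m_n)\|$ uniformly. By part (b), $n$ exact steps then cost $O(n)$ queries in expectation.

\begin{remark}
The rates that follow from \eqref{eq:mse} are classical. What is new is that the idealized process itself can be sampled, so that no separate analysis of approximation errors is required.
\end{remark}

\section{Implementing the averaged proximal step}\label{sec:impl}

We fix a step and drop its index. Replacing $F(x)$ by $F(\gamma\sigma x)/(\gamma\sigma^2)$, we may assume that $\gamma=\sigma=1$. In these \emph{normalized units}, $h$, $M$, $L$ and $s$ stand for $h/\sigma$, $M/\sigma$, $\gamma L$ and $s/(\gamma\sigma)$. Define
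\[
Q_y(a)=F(a)+\tfrac12\|a-y\|^2,\qquad V(y)=\min Q_y,\qquad \Gamma_y(a)=Q_y(a)-V(y).
\]
One query gives a noisy subgradient $\hat g(a)=H(a,\xi)+a-y$ of $Q_y$. Costs will be expressed through
\[
\kappa(y)=M^2+(1+L)^2\log(e+M+L+\|h(y)\|).
\]

\subsection{Unbiased estimation of the proximal gap}

In place of a Lipschitz constant we use a random \emph{weight}. It is computed from six fresh queries at $a$:
\[
w(a)=\Big(1+\sum_{j=1}^6\|\hat g_j(a)\|^2\Big)^{-1}.
\]
For $T\ge1$ we define two routines.

\medskip\noindent
$\Solve_y(T)$. Start from $x_0=y$ and $\tau_0=0$. While $\tau_t<T$, draw $w_t=w(x_t)$, project a fresh $\hat g(x_t)$ onto the ball of radius $\sqrt T/w_t$ about the origin to obtain $\tilde g_t$, and set
\[
\tau_{t+1}=\tau_t+w_t,\qquad x_{t+1}=x_t-\frac{4w_t}{\tau_{t+1}}\,\tilde g_t.
\]
Return the average of the queried points $x_t$, with weights $w_t\tau_{t+1}$.

\medskip\noindent
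$\Line_y(a,b,T)$. Draw $w(a)$ and $w(b)$. Return the average of $\lceil T/\min\{w(a),w(b)\}\rceil$ independent copies of $\ip{\hat g(b+u(a-b))}{a-b}$, where $u$ is uniform on $[0,1]$.

\begin{lemma}\label{lem:solve}
$\Solve_y(T)$ terminates almost surely, and its output $X$ satisfies $\|\Gamma_y(X)\|_2\le C/T$. Under Assumption~\ref{a:growth} it uses at most $CT\kappa(y)$ queries in expectation.
\end{lemma}

To estimate $\Gamma_y(a)$, let $X_0=a$, let $X_k=\Solve_y(2^kT)$ for $k\ge1$, and let $\Delta_k=\Line_y(X_k,X_{k+1},2^kT)$. Draw $K\ge1$ with probabilities $\pi_k=2\cdot3^{-k}$, compute only $\Delta_0$ and $\Delta_K$, and return
\[
\hat\Gamma_y(a;T)=\Delta_0+\Delta_K/\pi_K.
\]

\begin{lemma}\label{lem:gap}
The estimator $\hat\Gamma_y(a;T)$ has mean $\Gamma_y(a)$ and variance at most $C\{\Gamma_y(a)/T+1/T^2\}$. Under Assumption~\ref{a:growth} it uses at most $CT\kappa(y)\{1+\Gamma_y(a)\}$ queries in expectation.
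\end{lemma}

The construction in Theorem~\ref{thm:main} now follows \eqref{eq:stein}. At the center $x=m_{n-1}$, we let $Y_n$ be the average of $Cp^2$ independent copies of
\begin{equation}\label{eq:Y1}
X+\frac Zs\,\hat\Gamma_{x+sZ}(X;1),\qquad X=\Solve_x(1).
\end{equation}

\subsection{Smooth objectives: one query per step}

When $h$ is Lipschitz, $\beta_n=O(\gamma_n)$, so Proposition~\ref{prop:lift} allows a much larger width. We use this to write the exact step as a Robbins--Monro step plus a rare correction. The function $D(y)=\Gamma_y(y)$ has gradient $h(y)+P(y)-y$. Hence
\begin{equation}\label{eq:explicit}
\bar P(x)=x-\E h(x+sZ)+\E W,\qquad
W=\frac Zs\big\{\hat\Gamma_{x+sZ}(x+sZ;1)-\hat\Gamma_x(x;1)\big\}.
\end{equation}
Make one query at a point $y_n\sim N(x,s^2I)$, and call the response $H_n$. Given a parameter $\eta_n>0$, put $\lambda=\eta_n(1+\|H_n\|^2)$, draw $K\sim\mathrm{Poisson}(\lambda)$ and independent copies $W_j$ of $W$, and return
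\begin{equation}\label{eq:Y2}
Y_n=x-H_n+\frac1\lambda\sum_{j=1}^KW_j.
\end{equation}
We state the result in the original units.

\begin{theorem}\label{thm:smooth}
Suppose that $h$ is $L$-Lipschitz, that $F$ has a minimizer, and that $\gamma_n=\gamma_1n^{-\alpha}$ with $\alpha\in(1/2,1]$. Take
\[
s_{n-1}^2=\frac{\gamma_1^2\sigma^2n^{-\alpha}}{\log(en)},\qquad \eta_n=n^{-\alpha}\log^2(en).
\]
Then procedure \eqref{eq:proc} with \eqref{eq:Y2} is exact, and
\begin{equation}\label{eq:errors}
\varepsilon_n=H(y_n,\xi_n)-h(y_n)+\delta_n,\qquad
\E(\|\delta_n\|^2\mid\cF_{n-1})\le\frac{C'\sigma^2}{\log(en)},
\end{equation}
where $C'$ depends only on $p$ and $\gamma_1L$. The first $n$ steps use $n+O_P(\sum_{i\le n}\eta_i)$ queries. For $\alpha=1$ this is $n+O_P(\log^3n)$. If $h$ is bounded, the same bounds hold in expectation.
\end{theorem}

\begin{remark}
Suppose that $\theta_n\to\ts$ and that $\theta\mapsto H(\theta,\xi)$ is continuous in mean square at $\ts$. Then \eqref{eq:errors} gives $\E(\|\varepsilon_n-H(\ts,\xi_n)\|^2\mid\cF_{n-1})\to0$. Both the limiting error covariance and the limiting cost per step are thus those of \eqref{eq:rm}.
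\end{remark}

\subsection{Nonsmooth objectives in high dimension}

The factor $p^2$ in Theorem~\ref{thm:main} comes from recovering a vector from scalar values. For Lipschitz objectives it can be almost entirely removed.

\begin{theorem}\label{thm:dim}
Suppose that $\E\|H(\theta,\xi)\|^4\le\sigma^4$ for all $\theta$, and let $s_{n-1}=\gamma_n\sigma/\sqrt{2p}$. There is a construction of $Y_n$ for which procedure \eqref{eq:proc} is exact, $\E(\|\varepsilon_n\|^2\mid\cF_{n-1})\le\sigma^2$, and every step uses at most $C\log^2(2p)$ queries in conditional expectation.
\end{theorem}

The cost depends on neither the learning rate nor the horizon. It has the order of the bound of \citet{asi} for a step with bias $1/p$. The construction estimates without bias the proximal point of a slightly smoothed objective, and uses gap estimates only for the small difference that remains.

\section{Limits of exact implementation}\label{sec:limits}

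Our procedure reveals one iterate, uses the potential $F$, and produces errors whose law comes from the construction. None of these restrictions can simply be dropped.

Take the learning rate to be $1$. Call a procedure \emph{admissible} for a family of problems if, on each member, it makes finitely many queries in expectation and its output has a finite second moment. No uniformity over the family is required. Let $\cB$ be the set of $f\in C^1(\R)$ with $\sup|f|+\sup|f'|<1/2$.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] Let $H(x,\xi)=x+f(x)+\xi$ with $\xi\sim N(0,1)$. No admissible procedure returns a pair $(\Theta,\Theta')$ such that $\E(\Theta'\mid\Theta)=P(\Theta)$ for every $f\in\cB$.
\item[(b)] On $\R^2$, let $h(u,v)=(u+\operatorname{sgn}(u-c),\,v+f(u))$ be observed with standard Gaussian noise. This map is strongly monotone; let $P=(I+h)^{-1}$, with the jump filled in. Fix any law for $\theta_0$ with a finite mean. No admissible procedure returns $\Theta$ such that $\E\Theta=\E P(\theta_0)$ for every $c\in\R$ and $f\in\cB$.
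\item[(c)] Let $H(x,\xi)=x+\xi$ on $\R$, where $\xi$ has an unknown law of variance at most $1$. Fix any law for $\theta_0$. Let $\varepsilon_1$ be either $H(P(\theta_0),\xi_1)-h(P(\theta_0))$, or an independent variable with a fixed law. In neither case can an admissible procedure sample from the law of $P(\theta_0)-\varepsilon_1$ on every member of the family.
\end{enumerate}
\end{theorem}

Part (a) excludes two consecutive iterates, whatever the law of the first. It also excludes a deterministic $\theta_0$. In part (b) the maps satisfy the growth bound of Assumption~\ref{a:growth}, so only the potential is missing. The first choice of errors in part (c) gives the special case $\theta_n=\theta_{n-1}-\gamma_nH(P_n(\theta_{n-1}),\xi_n)$ of \eqref{eq:spp}, which \citet{tha} call the proximal Robbins--Monro procedure. Under a variance bound alone, that particular error law cannot be reproduced, although Theorem~\ref{thm:smooth} matches it asymptotically.

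\section{Application: Iterative quantile estimation}\label{sec:quantile}

Let $\xi$ have distribution function $G$, and let $H(\theta,\xi)=\mathbb I\{\xi\le\theta\}-q$ for a level $q\in(0,1)$. Then $h=G-q$ is a subgradient of a convex function, and Assumptions~\ref{a:noise} and~\ref{a:growth} hold with $\sigma=1/2$, $M=1$ and $L=0$.

By Theorem~\ref{thm:main}, each exact proximal step needs an expected number of binary responses that is bounded by an absolute constant. The constant is the same for all $G$, all $q$, all starting points and all learning rates. If $G$ has a bounded density and $\gamma_n=\gamma_1/n$, Theorem~\ref{thm:smooth} gives $n$ exact steps for $n+O(\log^3n)$ expected responses.

\section{Concluding remarks}

The stochastic proximal point algorithm can be implemented exactly from noisy gradients, provided that its iterates stay unobserved until it stops. The implementation is stable for every convex objective, and for smooth objectives its relative overhead can be made to vanish.

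Three questions remain. We do not know whether the factor $\log^2(2p)$ in Theorem~\ref{thm:dim} is necessary over a long horizon. We do not know whether a polylogarithmic factor is attainable under the assumptions of Theorem~\ref{thm:main}. Finally, the maps in Theorem~\ref{thm:limits}(b) are discontinuous, and the case of Lipschitz monotone maps without a potential is not settled here.

{\small
\begin{thebibliography}{99}
\bibitem[Andrad\'ottir(1996)]{andradottir} Andrad\'ottir, S. (1996). A scaled stochastic approximation algorithm. \emph{Management Sci.} 42, 475--498.
\bibitem[Asi et al.(2021)]{asi} Asi, H., Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford (2021). Stochastic bias-reduced gradient methods. \emph{NeurIPS}. arXiv:2106.09481.
\bibitem[Asi and Duchi(2019)]{ad} Asi, H. and J. C. Duchi (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.} 29, 2257--2290.
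\bibitem[Berthet et al.(2020)]{berthet} Berthet, Q., M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach (2020). Learning with differentiable perturbed optimizers. \emph{NeurIPS}.
\bibitem[Bertsekas(2011)]{bertsekas} Bertsekas, D. P. (2011). Incremental proximal methods for large scale convex optimization. \emph{Math. Program.} 129, 163--195.
\bibitem[Blanchet et al.(2019)]{bgp} Blanchet, J. H., P. W. Glynn, and Y. Pei (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
\bibitem[Carmon et al.(2023)]{resque} Carmon, Y., A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian (2023). ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}.
\bibitem[Chen et al.(2026)]{ccdr} Chen, F., S. Chewi, C. Daskalakis, and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
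\bibitem[Diaconis and Fill(1990)]{df} Diaconis, P. and J. A. Fill (1990). Strong stationary times via a new form of duality. \emph{Ann. Probab.} 18, 1483--1522.
\bibitem[Duchi et al.(2012)]{dbw} Duchi, J. C., P. L. Bartlett, and M. J. Wainwright (2012). Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 674--701.
\bibitem[Harg\'e(2004)]{harge} Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 415--440.
\bibitem[Lacoste-Julien et al.(2012)]{lsb} Lacoste-Julien, S., M. Schmidt, and F. Bach (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
\bibitem[Levy(2017)]{levy} Levy, K. Y. (2017). Online to offline conversions, universality and adaptive minibatch sizes. \emph{NeurIPS}.
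\bibitem[McLeish(2011)]{mcleish} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 301--315.
\bibitem[Moulines and Bach(2011)]{mb} Moulines, E. and F. Bach (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}.
\bibitem[Rhee and Glynn(2015)]{rg} Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.
\bibitem[Robbins and Monro(1951)]{rm} Robbins, H. and S. Monro (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.
\bibitem[Rockafellar(1976)]{rock} Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14, 877--898.
\bibitem[Rogers and Pitman(1981)]{rp} Rogers, L. C. G. and J. W. Pitman (1981). Markov functions. \emph{Ann. Probab.} 9, 573--582.
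\bibitem[Toulis and Airoldi(2017)]{ta} Toulis, P. and E. M. Airoldi (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. \emph{Ann. Statist.} 45, 1694--1727.
\bibitem[Toulis et al.(2021)]{tha} Toulis, P., T. Horel, and E. M. Airoldi (2021). The proximal Robbins--Monro method. \emph{J. R. Stat. Soc. B} 83, 188--212. arXiv:1510.00967.
\bibitem[Wolfowitz(1947)]{wolfowitz} Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18, 215--230.
\end{thebibliography}}

\appendix

\section{Proof of exactness}

\emph{Facts about proximal maps.} The map $P_n$ is the gradient of the convex conjugate of $\frac12\|\cdot\|^2+\gamma_nF$. It is therefore $1$-Lipschitz, and almost everywhere its Jacobian $DP_n$ is symmetric with eigenvalues in $[0,1]$. If $h$ is $L$-Lipschitz, the eigenvalues lie in $[(1+\gamma_nL)^{-1},1]$.

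\begin{lemma}\label{lem:couple}
Fix $n$ and $x$, and write $s=s_{n-1}$. There are standard Gaussian vectors $Z,Z'$, with joint law measurable in $x$, such that $R=\bar P_n(x)+sZ'-P_n(x+sZ)$ satisfies $\E(R\mid Z)=0$ and $\E(\|R\|^2\mid Z)\le\beta_nps^2$.
\end{lemma}

\begin{proof}
Let $B,B'$ be independent Brownian motions in $\R^p$. Put $Z=B_1$ and $A_t=\E\{DP_n(x+sB_1)\mid B_t\}$. It\^o's formula for the martingale $\E\{P_n(x+sB_1)\mid B_t\}$ gives
\[
P_n(x+sZ)-\bar P_n(x)=s\int_0^1A_t\,dB_t.
\]
Define
\[
Z'=\int_0^1A_t\,dB_t+\int_0^1(I-A_t^2)^{1/2}\,dB'_t.
\]
This is standard Gaussian by L\'evy's characterization. Given $B$, the vector $R$ is centered Gaussian with covariance $s^2\int_0^1(I-A_t^2)\,dt$. The eigenvalue bounds, together with $1-(1+\gamma_nL)^{-2}\le2\gamma_nL$, give $I-A_t^2\preceq\beta_nI$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
We construct the procedure and the trajectory together. The induction hypothesis is that
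\[
\theta_{n-1}=m_{n-1}+s_{n-1}Z_n,\quad\text{with $Z_n$ standard Gaussian and independent of $\cG_{n-1}$.}
\]
For $n=1$ this defines $\theta_0$. Let $\cF_{n-1}$ be generated by everything constructed so far, including $Z_n$. Given $\cF_{n-1}$, do three things independently:
\begin{enumerate}
\item compute $Y_n$ from $m_{n-1}$;
\item draw $Z_n'$ from the law of $Z'$ given $Z=Z_n$ in Lemma~\ref{lem:couple}, at $x=m_{n-1}$;
\item draw a standard Gaussian $Z_n''$.
\end{enumerate}
With $b=s_n/s_{n-1}$ and $a=\sqrt{1-b^2}$, set
\[
\theta_n=Y_n+s_{n-1}Z_n',\qquad U_n=aZ_n'+bZ_n'',\qquad Z_{n+1}=bZ_n'-aZ_n'',
\]
and define $m_n$ by \eqref{eq:proc}. Since $Z_n'=aU_n+bZ_{n+1}$, we have $\theta_n=m_n+s_nZ_{n+1}$.

Now condition only on $\cG_{n-1}$ and on the record of the computation of $Y_n$. That computation does not use $Z_n$, so $Z_n$ is still standard Gaussian. By Lemma~\ref{lem:couple}, $(Z_n',Z_n'')$ is then standard Gaussian in $\R^{2p}$, and so is its orthogonal image $(U_n,Z_{n+1})$. Thus $U_n$ is a fresh Gaussian, as the procedure requires, and $Z_{n+1}$ is independent of $\cG_n$. This completes the induction.

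Finally, $\theta_n-P_n(\theta_{n-1})=Y_n-\bar P_n(m_{n-1})+R_n$, where $R_n$ is the vector $R$ of Lemma~\ref{lem:couple} formed from $(Z_n,Z_n')$. The stated properties follow from that lemma and the construction.
\end{proof}

\section{Proofs for the implementations}

We work in normalized units. In the first two proofs $y$ is fixed and omitted from subscripts. Put $P=P(y)$, $g(a)=h(a)+a-y$ and $\rho(a)=1+\|g(a)\|^2$, so that $\E\|\hat g(a)\|^2\le\rho(a)$. Strong convexity of $Q$ gives
\begin{equation}\label{eq:sc}
\tfrac12\|a-P\|^2\le\Gamma(a)\le\tfrac12\|g(a)\|^2,\qquad
\ip{g(a)}{a-P}\ge\Gamma(a)+\tfrac12\|a-P\|^2.
\end{equation}
Under Assumption~\ref{a:growth} we have $\|g(a)\|\le M+(1+L)\|a-P\|$, because $0\in\partial Q(P)$. That assumption therefore gives
\begin{equation}\label{eq:rho}
\rho(a)\le1+2M^2+4(1+L)^2\Gamma(a),\qquad \kappa(y')\le C\kappa(y)(1+\|y'-y\|).
\end{equation}
Without any growth assumption, the weights satisfy
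\begin{equation}\label{eq:w}
\E(1/w)\le7\rho,\qquad \E w\ge\frac1{7\rho},\qquad \E w^j\le C\rho^{-j}\quad(1\le j\le6).
\end{equation}
The first bound is immediate and the second is Jensen's inequality. The third is trivial if $\|g\|\le2$. Otherwise, by Chebyshev's inequality, all six responses have norm below $\|g\|/2$ with probability at most $(4/\|g\|^2)^6$. Outside that event, $w\le4/\|g\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Write $e_t=x_t-P$ and $\rho_t=\rho(x_t)$. Let $\E_t$ denote expectation given the history before $w_t$ is drawn. All sums run over executed iterations, for which $\tau_{t+1}\le2T$.

\emph{One iteration.} Conditionally on the history and on $w_t$, write $\tilde g_t=g(x_t)+b_t+u_t$, where $b_t$ is deterministic and $u_t$ is centered. Projection is $1$-Lipschitz, so $u_t$ has variance at most $1$. Projecting a vector $v$ onto a ball of radius $r$ moves it by at most $\|v\|^2/r$, so $\|b_t\|\le\rho_tw_t/\sqrt T$. We expand $\tau_{t+1}^2\|e_{t+1}\|^2$, and use \eqref{eq:sc} together with
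\[
\tau_{t+1}^2\le\tau_t^2+2w_t\tau_{t+1},\qquad 8|\ip{b_t}{e_t}|\le2\|e_t\|^2+8\|b_t\|^2.
\]
The multiples of $w_t\tau_{t+1}\|e_t\|^2$ cancel, which leaves
\begin{equation}\label{eq:step}
\tau_{t+1}^2\|e_{t+1}\|^2+8w_t\tau_{t+1}\Gamma(x_t)
\le\tau_t^2\|e_t\|^2+16\chi_t-8w_t\tau_{t+1}\ip{u_t}{e_t},
\end{equation}
where $\chi_t=w_t^3\rho_t^2+w_t^2\|\tilde g_t\|^2$. By \eqref{eq:w} and $w_t^2\|\tilde g_t\|^2\le T$,
\begin{equation}\label{eq:chi}
\E_t\chi_t\le C/\rho_t\le C\,\E_tw_t,\qquad \E_t\chi_t^2\le CT\,\E_tw_t,\qquad \E_t(\chi_t/w_t)\le C.
\end{equation}

\emph{Accuracy.} Since $\sum w_t\le2T$, we have $\E_t\sum_{i\ge t}\chi_i\le CT$ for every $t$. Expanding the square gives
\[
\E\Big(\sum\chi_t\Big)^2\le\E\sum\chi_t^2+CT\,\E\sum\chi_t\le CT^2.
\]
Let $B=\sum w_t\tau_{t+1}\Gamma(x_t)$. The left side of \eqref{eq:step} is nonnegative, so we may take successive conditional expectations and sum. Since $\tau_0=0$, this gives $\E B\le CT$. Consequently the martingale $\sum w_t\tau_{t+1}\ip{u_t}{e_t}$ has second moment at most
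\[
\E\sum w_t^2\tau_{t+1}^2\|e_t\|^2\le4T\,\E B\le CT^2.
\]
Summing \eqref{eq:step} along each path now gives $\|B\|_2\le CT$, and also $\sup_t\tau_t\|e_t\|<\infty$ almost surely.

For $t\ge1$ we have $\tau_t\ge w_0>0$. Hence the iterates are almost surely bounded, and so is $\rho_t$, because subgradients are locally bounded. But $\E\sum1/\rho_t\le7\,\E\sum w_t\le14T$, so the routine terminates almost surely. At termination $\sum w_t\tau_{t+1}\ge T^2/2$. Convexity gives $\Gamma(X)\le2B/T^2$, which proves the accuracy bound.

\emph{Cost.} Divide \eqref{eq:step} by $\tau_{t+1}$, use $\tau_t^2/\tau_{t+1}\le\tau_t$, and sum in expectation. This gives $\E\sum w_t\Gamma(x_t)\le2\,\E\sum\chi_t/\tau_{t+1}$. By \eqref{eq:chi}, and Jensen's inequality in the variable $1/w_t$,
\[
\E_t\frac{\chi_t}{\tau_{t+1}}\le C\min\Big\{1,\frac1{\rho_t\tau_t}\Big\}
\le\frac C{1+7\rho_t\tau_t}\le C\,\E_t\frac{w_t}{\tau_{t+1}}.
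\]
Also $\sum w_t/\tau_{t+1}\le1+\log(2T/w_0)$. Thus $\E\sum w_t\Gamma(x_t)\le C\log(14T\rho_0)$, where $\rho_0=1+\|h(y)\|^2$. By \eqref{eq:w} the expected number of iterations is at most $7\,\E\sum w_t\rho_t$, and by \eqref{eq:rho} this is at most $CT\kappa(y)$. Each iteration makes seven queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The function $u\mapsto\ip{g(b+u(a-b))}{a-b}$ is a subgradient of $u\mapsto Q(b+u(a-b))$. It is therefore nondecreasing, and its integral over $[0,1]$ is $\Gamma(a)-\Gamma(b)$. Each term averaged by $\Line(a,b,T)$ has this mean. By monotonicity, each has second moment at most $\|a-b\|^2\max\{\rho(a),\rho(b)\}$. By \eqref{eq:w} and \eqref{eq:sc}, the average has variance at most
\[
C\|a-b\|^2/T\le C\{\Gamma(a)+\Gamma(b)\}/T,
\]
and expected cost at most $CT\{\rho(a)+\rho(b)\}$.

Combining this with Lemma~\ref{lem:solve}, we obtain $\E\Delta_k=\E\Gamma(X_k)-\E\Gamma(X_{k+1})$ and
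\[
\E\{\Delta_0-\Gamma(a)\}^2\le C\{\Gamma(a)/T+T^{-2}\},\qquad \E\Delta_k^2\le C4^{-k}T^{-2}\quad(k\ge1).
\]
The means telescope to $\Gamma(a)$. The variance bound follows because $\sum4^{-k}/\pi_k<\infty$. By \eqref{eq:rho} and Lemma~\ref{lem:solve}, the expected cost of $\Delta_0$ is at most $CT\kappa(y)\{1+\Gamma(a)\}$, and that of $\Delta_k$ is at most $C2^kT\kappa(y)$ for $k\ge1$. Finally, $\sum2^k\pi_k<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $s^2=1/(2p)$. Since $\nabla V(y)=y-P(y)$, we have $\nabla_y\Gamma_y(a)=P(y)-a$, which is $1$-Lipschitz. This justifies \eqref{eq:stein}. Together with \eqref{eq:sc}, it also gives
\[
\Gamma_{x+sZ}(X)\le\Gamma_x(X)+s\|Z\|\,\|P(x)-X\|+\tfrac12s^2\|Z\|^2\le2\Gamma_x(X)+s^2\|Z\|^2.
\]
By Lemma~\ref{lem:gap} and \eqref{eq:stein}, the vector \eqref{eq:Y1} has mean $\bar P(x)$. By Lemmas~\ref{lem:solve} and~\ref{lem:gap}, its mean squared distance from $P(x)$ is at most
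\[
C+Cs^{-2}\,\E\big[\|Z\|^2\{1+\Gamma_x(X)^2+s^4\|Z\|^4\}\big]\le Cp^2.
\]
An average of $Cp^2$ copies thus has variance at most $1/2$. Proposition~\ref{prop:lift} gives exactness, and adds at most $ps^2=1/2$ to the variance. This proves (a).

By the same lemmas and \eqref{eq:rho}, the expected cost of one copy is at most
\[
C\kappa(x)\,\E\big[(1+s\|Z\|)\{1+\Gamma_x(X)+s^2\|Z\|^2\}\big]\le C\kappa(x).
\]
Returning to the original units gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In this proof constants may depend on $p$ and $\gamma_1L$. In normalized units the Lipschitz constant is $\ell=\gamma_nL$, and $s^2=n^\alpha/\log(en)$. Hence
\[
\ell^2s^2\le Cn^{-\alpha},\qquad \ell s^2\le C/\log(en),\qquad \eta_ns^2=\log(en).
\]
We have $\nabla D(y)=h(y)-h(P(y))$, which is Lipschitz, so \eqref{eq:explicit} follows from integration by parts and Lemma~\ref{lem:gap}. By \eqref{eq:sc},
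\[
D(y)\le\tfrac12\|h(y)\|^2,\qquad \|\nabla D(y)\|\le\ell\|y-P(y)\|\le\ell\|h(y)\|.
\]
On the segment from $x$ to $x+sZ$ we have $\|h\|\le\|h(x)\|+C\|Z\|$. Therefore $|D(x+sZ)-D(x)|\le C\|Z\|(\|h(x)\|+\|Z\|)$. The variance bound of Lemma~\ref{lem:gap} now gives
\[
\E\|W\|^2\le C(1+\|h(x)\|^2)/s^2.
\]

Given $(y_n,\xi_n)$, the last term of \eqref{eq:Y2} has mean $\E W$ and variance $\E\|W\|^2/\lambda$. So $\E Y_n=\bar P(x)$, and the procedure is exact by Proposition~\ref{prop:lift}. Since $\E\|H_n-h(x)\|^2\le C$, Chebyshev's inequality gives $\E(1+\|H_n\|^2)^{-1}\le C(1+\|h(x)\|^2)^{-1}$. The last term of \eqref{eq:Y2} thus has variance at most $C/(\eta_ns^2)$. In \eqref{eq:errors},
\[
\delta_n=\{h(y_n)-\E h(x+sZ)\}-\Big\{\frac1\lambda\sum_{j\le K}W_j-\E W\Big\}-R_n.
\]
The three terms have conditional second moments at most $p\ell^2s^2$, $C/(\eta_ns^2)$ and $2p\ell s^2$. Each is at most $C/\log(en)$.

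By Lemma~\ref{lem:gap}, one copy of $W$ has expected cost at most $C(1+\|h(x)\|)^3$. Also $\E\lambda\le C\eta_n(1+\|h(x)\|)^2$. In the original units, the conditional expected number of additional queries in step $n$ is therefore at most
\[
C\eta_n(1+\|h(m_{n-1})\|/\sigma)^5.
\]
This settles the case of bounded $h$.

In general, let $\bar\sigma^2$ bound the conditional variances of the errors. Then $\|\theta_n-\ts\|^2+\bar\sigma^2\sum_{i>n}\gamma_i^2$ is a nonnegative supermartingale, so $(\theta_n)$ is almost surely bounded. By the Borel--Cantelli lemma $\theta_n-m_n\to0$, so $(m_n)$ is almost surely bounded as well. For each $r$, the steps $i\le n$ with $\|m_{i-1}\|\le r$ make $O(\sum_{i\le n}\eta_i)$ additional queries in expectation. Markov's inequality, with $r$ large, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Now $\E\|H\|^4\le1$, the function $F$ is $1$-Lipschitz, $\kappa\le C$ and $s^2=1/(2p)$.

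\emph{Allocation.} Suppose that a vector $A_k$ can be generated at expected cost at most $c_k\ge1$, that $\|A_k\|_2\le v_k$, and that $\Lambda=\sum v_k\sqrt{c_k}<\infty$. Put $\lambda_k=2\Lambda v_k/\sqrt{c_k}$. For each $k$, add up a Poisson$(\lambda_k)$ number of independent copies of $A_k$ and divide by $\lambda_k$. The total over $k$ has mean $\sum\E A_k$, variance at most $\sum v_k^2/\lambda_k=1/2$, and expected cost at most $2\Lambda^2$. By Proposition~\ref{prop:lift}, it suffices to write $\bar P(x)-x$ as such a sum of means with $\Lambda\le C\log(2p)$.

Let $T=p^2$, $r=p^{-5/2}$ and $F_r(a)=\E F(a+rZ)$, so that $0\le F_r-F\le r\sqrt p=1/T$. A query at $a+rZ$ is an unbiased query for $h_r(a)=\nabla F_r(a)$, with fourth moment at most $1$. Define $P_r$, $V_r$ and $\Gamma^r$ from $F_r$. With $y=x+sZ$, integration by parts gives
\begin{equation}\label{eq:split}
\bar P(x)=\E P_r(y)+s^{-1}\E[Z\{V_r(y)-V(y)\}].
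\end{equation}

\emph{The second term of \eqref{eq:split}.} Let $X=\Solve_y(T)$. Then
\[
V_r(y)-V(y)=\Gamma_y(X)-\Gamma^r_y(X)+F_r(X)-F(X),\qquad \Gamma^r_y(X)\le\Gamma_y(X)+1/T.
\]
Estimate the two gaps by Lemma~\ref{lem:gap}, with parameter $T$. Estimate $F_r(X)-F(X)$ without bias by $\ip{H(X+urZ',\xi)}{rZ'}$, where $u$ is uniform on $[0,1]$ and $Z'$ is a fresh Gaussian. Given $y$, each of these estimates has $L^2$ norm at most $C/T$. Multiplying by $Z/s$ gives an unbiased estimate of the second term, with $L^2$ norm at most $C/p$ and expected cost at most $Cp^2$. It contributes at most $C$ to $\Lambda$.

\emph{The first term of \eqref{eq:split}.} Given $y$, run the chain
\[
x_0=y,\qquad x_t=y-\frac1t\sum_{i<t}H_i,
\]
where $H_i$ is the response at a point drawn from $N(x_i,r^2I)$. Put $e_t=t\{x_t-P_r(y)\}$. Then $e_{t+1}=e_t-d_t$, with $d_t=H_t-h_r(P_r(y))$. Given the past, $\|d_t\|_4\le2$, and $\ip{e_t}{d_t}$ has nonnegative mean because $h_r$ is monotone. Hence $\E\|e_t\|^2\le4t$. The inequality
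\[
\|e-d\|^4\le\|e\|^4-4\|e\|^2\ip ed+C(\|e\|^2\|d\|^2+\|d\|^4)
\]
then gives $\E\|e_t\|^4\le Ct^2$. Since also $\|y-P_r(y)\|\le1$,
\begin{equation}\label{eq:L4}
\|x_t-P_r(y)\|_4\le C(t+1)^{-1/2}\qquad(t\ge0).
\end{equation}

We couple three copies $x,x^A,x^B$ of this chain. In round $t$, first take step $2t$ of $x$ together with step $t$ of $x^A$. Then take step $2t+1$ of $x$ together with step $t$ of $x^B$. In each pair, couple the two Gaussian query points maximally, and share the response when the points coincide. Each chain keeps its own law. Points drawn about centers $a$ and $b$ differ with probability at most $\|a-b\|/r$.

Let $\bar x_t=(x_t^A+x_t^B)/2$ and $S_t=2t(x_{2t}-\bar x_t)$. Then
\[
S_{t+1}-S_t=(H_t^A-H_{2t})+(H_t^B-H_{2t+1}),
\]
so \eqref{eq:L4} gives $\E\|S_{t+1}-S_t\|^2\le Cr^{-1}(t+1)^{-1/2}$. Let $\E_t$ denote expectation given the earlier rounds. Then $\E_t(S_{t+1}-S_t)=-2\{h_r(x_{2t})-h_r(\bar x_t)\}+b_t$, where
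\[
b_t=\{h_r(x_t^A)+h_r(x_t^B)-2h_r(\bar x_t)\}+\{h_r(x_{2t})-\E_th_r(x_{2t+1})\}.
\]
Differentiating the Gaussian density bounds the first and second directional derivatives of $h_r$ by $1/r$ and $2/r^2$. Moreover $\|x_{2t+1}-x_{2t}\|_2\le2/(2t+1)$. With \eqref{eq:L4}, this gives $\|b_t\|_2\le Cr^{-2}/(t+1)$. By monotonicity $\ip{S_t}{h_r(x_{2t})-h_r(\bar x_t)}\ge0$, and therefore
\[
\|S_{t+1}\|_2^2\le\|S_t\|_2^2+\frac{C\|S_t\|_2}{r^2(t+1)}+\frac C{r\sqrt{t+1}}.
\]
Summing, and solving for $\max_{i\le t}\|S_i\|_2$, yields
\[
\|S_t\|_2\le C\{r^{-2}\log(et)+r^{-1/2}t^{1/4}\}\le Cr^{-2}t^{1/4}.
\]

For $t=2^k$, $k\ge0$, let $A_k=x_{2t}-\bar x_t$, with a fresh $y=x+sZ$ for each copy. It costs at most $4t$ queries. By the last display and \eqref{eq:L4},
\[
\sqrt t\,\|A_k\|_2\le C\min\{1,r^{-2}2^{-k/4}\}.
\]
These bounds sum to at most $C\log(2/r)\le C\log(2p)$. Finally, let $A_{-1}=x_1-y$, which costs one query and has $L^2$ norm at most $1$. Since $\E A_k=\E x_{2t}-\E x_t$, the means telescope to $\E P_r(y)-x$.
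\end{proof}

\section{Proofs of the limits}

We first prove a lemma that applies in part (a) of Theorem~\ref{thm:limits}, and in part (b) with $c$ fixed. Let $\nu$ be the number of queries, and let $R=\nu+\|\text{output}\|^2$. Let $u_i$ be the first coordinate of the $i$th query point, and let $z_i$ be the noise in the coordinate of the response that contains $f$.

The set $\cB$ is open in a Banach space, so Baire's theorem applies to it. The laws of any fixed number of responses are mutually absolutely continuous across all members of the family. By Pinsker's inequality, the laws of the first $n$ responses under $f$ and $\tilde f$ are within $\sqrt n\sup|f-\tilde f|$ in total variation. Since $\nu$ is finite, the law of the whole record is continuous in $f$ for total variation.

\begin{lemma}\label{lem:score}
For an admissible procedure, there is a residual set of $f\in\cB$ with the following property. If $\phi$ and $\phi'$ are bounded and continuous, and $X$ is a function of the output with $X^2$ bounded by a multiple of $1+R$, then
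\[
\frac d{dt}\E_{f+t\phi}X\Big|_{t=0}=\E_f\Big[X\sum_{i\le\nu}\phi(u_i)z_i\Big].
\]
\end{lemma}

\begin{proof}
The function $f\mapsto\E_fR$ is finite, and is the pointwise limit of the continuous functions $\E_f(R;R\le n)$. Its continuity points therefore form a residual set. At such a point,
\begin{equation}\label{eq:ui}
\lim_{n\to\infty}\limsup_{\tilde f\to f}\E_{\tilde f}(R;R>n)=0.
\end{equation}
Write $\E_t=\E_{f+t\phi}$, and let $S_t$ be the sum in the lemma, with the noises computed under $f+t\phi$. Then $\E_tS_t^2=\E_t\sum_{i\le\nu}\phi(u_i)^2$, which is bounded for small $t$.

The variable $X_n=X\,\mathbb I\{R\le n\}$ is bounded and depends on at most $n$ responses. Differentiating the Gaussian likelihood gives $\frac d{dt}\E_tX_n=\E_t(X_nS_t)$, and this is continuous in $t$. For small $t$, the Cauchy--Schwarz inequality bounds $|\E_t\{(X-X_n)S_t\}|$ by a fixed multiple of $\E_t(R;R>n)^{1/2}$. Dominated convergence gives $\E_tX-\E_0X=\int_0^t\E_v(XS_v)\,dv$. By \eqref{eq:ui}, the integrand is continuous at $0$.
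\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
In each part, suppose that such a procedure exists.

(a) Let $P_f$ be the proximal map, and let $q(f)$ be the probability that $u_i=P_f(\Theta)$ for some $i\le\nu$. This equality means $\Theta-2u_i-f(u_i)=0$. The function $q$ is the decreasing limit, as $k\to\infty$, of the continuous functions
\[
f\mapsto\E_f\max_{i\le\nu}\exp[-k\{\Theta-2u_i-f(u_i)\}^2],
\]
where an empty maximum is zero. Hence $\{q=0\}$ is a $G_\delta$ set. It is also dense. Indeed, if $q(f+c)>0$ for a constant $c$, then by absolute continuity $c$ is an atom under $f$ of one of the variables $\Theta-2u_i-f(u_i)$. There are only countably many such atoms. We may therefore fix $f$ with $q(f)=0$ at which Lemma~\ref{lem:score} applies.

Write $P=P_f(\Theta)$ and take $X=\phi(P)(\Theta'-P)$. By hypothesis,
\[
\E_{f+t\phi}X=\E_{f+t\phi}\big[\phi(P)\{P_{f+t\phi}(\Theta)-P\}\big].
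\]
The ratio $\{P_{f+t\phi}(\Theta)-P\}/t$ is bounded, and tends to $-\phi(P)/\{2+f'(P)\}$. By continuity in total variation, the derivative in Lemma~\ref{lem:score} equals $-\E_f[\phi(P)^2/\{2+f'(P)\}]$. Adding the resulting identities for $\phi(u)=\cos\omega u$ and $\phi(u)=\sin\omega u$ gives, for every $\omega$,
\[
\E_f\Big[(\Theta'-P)\sum_{i\le\nu}z_i\cos\omega(u_i-P)\Big]=-\E_f\frac1{2+f'(P)}\le-\frac25.
\]
The sum is bounded in absolute value by $|\sum_{i\le\nu}z_ie^{\sqrt{-1}\,\omega u_i}|$, whose second moment is $\E_f\nu$. Averaging over $\omega\sim N(0,k)$ gives
\[
\E_f\{(\Theta'-P)V_k\}\le-\frac25,\qquad V_k=\sum_{i\le\nu}z_ie^{-k(u_i-P)^2/2},\qquad \E_fV_k^2\le\E_f\nu.
\]
Since $q(f)=0$, we have $V_k\to0$ almost surely, and hence weakly in $L^2$. This is a contradiction.

(b) The first coordinate $P^{(1)}(y)$ of the resolvent does not depend on $f$, and equals $c$ whenever $|y^{(1)}-2c|\le1$. The second coordinate is $\{y^{(2)}-f(P^{(1)}(y))\}/2$. There is an interval of values of $c$ for which $\pi=\Pr(|\theta_0^{(1)}-2c|\le1)$ is positive. The atoms of the variables $u_i$ form a countable set, which is the same for all members of the family. Fix $c$ in the interval and outside this set, and fix $f$ as in Lemma~\ref{lem:score}.

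Apply the lemma with $X=\Theta^{(2)}$ and $\phi(u)=e^{-k(u-c)^2}$. By the Cauchy--Schwarz inequality,
\[
\frac\pi2\le\frac12\E\phi(P^{(1)}(\theta_0))\le\|\Theta^{(2)}\|_2\Big(\E_f\sum_{i\le\nu}e^{-2k(u_i-c)^2}\Big)^{1/2}.
\]
The right side tends to zero as $k\to\infty$, by dominated convergence. This is a contradiction.

(c) In problem $0$, let $\xi=0$. In problem $t\in(0,1)$, let $\xi=1/t$ with probability $t^2$, and $\xi=0$ otherwise. Coupling the two runs until the first nonzero $\xi$ shows that the output laws are within $t^2\E_0\nu$ in total variation.

In problem $t$ we have $h(x)=x+t$ and $P(y)=(y-t)/2$. The target is $\theta_0/2+t/2-\xi_1$ for the first choice of errors, and $\theta_0/2-t/2-\varepsilon_1$ for the second. In both cases its law is within $t^2$ of the translate, by $\pm t/2$, of the target law in problem $0$. Choose $\omega\ne0$ at which the characteristic function $\psi$ of the latter law does not vanish. Translation by $\pm t/2$ moves that law by at least $\frac12|\psi(\omega)|\,|e^{\sqrt{-1}\,\omega t/2}-1|$ in total variation. This is of order $t$, and so exceeds $t^2(1+\E_0\nu)$ for small $t$, a contradiction.
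\end{proof}

\end{document}
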